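\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A direct proof that geometric means of columns of a reciprocal matrix
are efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When priorities are extracted from a reciprocal matrix of pair-wise
comparisons, a basic requirement is that the priority vector be efficient
(Pareto optimal). Furtado and Johnson proved that every nonempty set of columns
of such a matrix has an efficient entry-wise geometric mean, and they later
allowed arbitrary weights. We deduce both results from the definition of
efficiency and a one-line identity for skew-symmetric matrices. The proof uses
no induction, digraphs, least squares or limits, and it relies on no earlier
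result about efficient vectors.
\end{abstract}

\section{Introduction\label{s1}}

In Saaty's Analytic Hierarchy Process \cite{saaty}, $n$ alternatives are
compared two at a time, and a positive number $a_{ij}$ records the estimated
ratio of the value of alternative $i$ to that of alternative $j$. The resulting
matrix $A=[a_{ij}]$ is \emph{reciprocal}, that is,
\[
a_{ij}a_{ji}=1,\qquad 1\leq i,j\leq n.
\]
We write $\mathcal{PC}_{n}$ for the set of positive $n$-by-$n$ matrices with
this property.

To rank the alternatives, one looks for a positive vector $w$ whose ratios
$w_{i}/w_{j}$ are close to the entries of $A$. Such a vector is
\emph{efficient} for $A$ if its multiples are the only positive vectors $v$
that satisfy
\begin{equation}
\left\vert \frac{v_{i}}{v_{j}}-a_{ij}\right\vert \leq
\left\vert \frac{w_{i}}{w_{j}}-a_{ij}\right\vert
\quad\text{for all }i,j. \label{dom}
\end{equation}
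This is the definition in \cite{FJ}, and, as there, $\mathcal{E}(A)$ denotes
the set of efficient vectors. An efficient vector is also Pareto optimal in the
sense of \cite{BCC,BF}, since a multiple of $w$ gives equality throughout
(\ref{dom}).

Blanquero, Carrizosa and Conde \cite{BCC} showed that the geometric mean of all
the columns of $A$ is always efficient, while the Perron eigenvector need not
be. The main theorem of Furtado and Johnson in \cite{FJ} (Theorem 12) is that
any nonempty set of columns may be used. In \cite{FJw} they extended this to
weighted geometric means. Our purpose is to give a simpler proof of the theorem
in \cite{FJ}. We treat the weighted version, as it takes no more work.

We need little notation. A \emph{probability vector} is a nonnegative vector
whose entries sum to $1$. It is \emph{supported in} a set $S$ of indices if its
entries outside $S$ are $0$. For a probability $n$-vector $\alpha$, the
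\emph{$\alpha$-weighted geometric mean} of the columns of $A$ is the vector $w$
with entries
\begin{equation}
w_{i}=\prod_{k=1}^{n}a_{ik}^{\alpha_{k}},\qquad i=1,\ldots,n. \label{mean}
\end{equation}
The geometric mean of the columns indexed by a nonempty set $K$ is the case in
which $\alpha_{k}=1/|K|$ for $k\in K$ and $\alpha_{k}=0$ otherwise.

In Section \ref{s2} we recall what the earlier arguments depend on and which
ideas we take from them. In Section \ref{s3}, which is logically independent of
Section \ref{s2}, we give the proof (Theorem \ref{main}) and an example. Section
\ref{s4} contains our conclusions.

\section{Technical Background\label{s2}}

The results recalled here serve only for comparison and attribution. For
$A\in\mathcal{PC}_{n}$ and a positive $n$-vector $w$, let $G(A,w)$ be the
digraph on $\{1,\ldots,n\}$ that has an edge $i\rightarrow j$, $i\neq j$,
exactly when $w_{i}/w_{j}\geq a_{ij}$. The usual test for efficiency is the
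following.

\begin{theorem}
\label{graph}{\rm\cite{BCC}} We have $w\in\mathcal{E}(A)$ if and only if
$G(A,w)$ is strongly connected.
\end{theorem}

The proof in \cite{FJ} is an induction on $n$. A single column is handled by a
separate lemma, and the case of all $n$ columns is quoted from \cite{BCC}. In
the remaining cases, two lemmas on diagonal and permutation similarity bring
$A$ to a normal form. One vertex is then added to a strongly connected digraph,
and Theorem \ref{graph} is applied in both directions.

The later paper \cite{FJw} contains, besides the weighted result, a shorter
proof of Theorem \ref{graph}. We know that paper only through its authors'
subsequent accounts, such as \cite{FJs}, and so make no line-by-line comparison
with it.

The case of all columns comes from logarithmic least squares \cite{BCC,CW}.
More generally, if all $\alpha_{k}$ are positive, the vector (\ref{mean}) is, up
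to scale, the only minimizer $v$ of
\[
\sum_{i,j}\alpha_{i}\alpha_{j}\left(\log\frac{v_{i}}{v_{j}}-\log a_{ij}\right)^{2}
\]
(see \cite{KSS}). When $\alpha_{k}=0$, however, this sum does not involve
$v_{k}$. To reach proper sets of columns in this way, one must relate
logarithmic errors to the errors in (\ref{dom}) and then add an extension or
limiting argument. For instance, one may use that $\mathcal{E}(A)$ is closed,
which is deduced from Theorem \ref{graph} in \cite[Theorem 6]{FJ}.

Two ingredients of our proof are known. First, the entry-wise logarithm $L$ of
$A$ is skew-symmetric, a standard fact (see, e.g., \cite{KSS}). The resulting
cancellation $x^{T}Lx=0$ is a weighted form of the observation, used in
\cite{FJ}, that the entries of a reciprocal matrix have product $1$. Second, we
look for a pair $i\in S$, $j\notin S$ with $w_{i}/w_{j}\geq a_{ij}$, for a
suitable set $S$. This is the idea behind the ``if'' part of Theorem
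\ref{graph}. What we have not seen elsewhere is identity (\ref{key}) below. It
comes from normalizing the weights separately on $S$ and on its complement, and
it produces the pair whether or not some weights vanish.

\section{Geometric means of columns\label{s3}}

\begin{theorem}
\label{main}{\rm\cite{FJ,FJw}} Let $A\in\mathcal{PC}_{n}$ and let $\alpha$ be a
probability $n$-vector. Then the vector $w$ in (\ref{mean}) is efficient for
$A$. In particular, so is the geometric mean of each nonempty set of columns of
$A$.
\end{theorem}

\begin{proof}
Let $L=[\log a_{ij}]$, so that $\log w_{i}=(L\alpha)_{i}$. Since $L^{T}=-L$, we
have $x^{T}Lx=0$ for every real vector $x$.

Let $v$ be a positive vector that is not a multiple of $w$, and let $S$ be the
set of indices $i$ at which $v_{i}/w_{i}$ is largest. Both $S$ and its
complement $S^{c}$ are nonempty. With $t=\sum_{i\in S}\alpha_{i}$, write
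\[
\alpha=tp+(1-t)q,
\]
where $p$ and $q$ are probability vectors supported in $S$ and $S^{c}$,
respectively. (Rescale each of the two parts of $\alpha$ to have sum $1$; for a
part that is zero, take any probability vector supported in that set.) Because
$x^{T}Lx=0$ for $x=p-q$ and for $x=q$,
\begin{equation}
\sum_{i,j}p_{i}q_{j}\log\frac{w_{i}}{w_{j}}
=(p-q)^{T}L\bigl(q+t(p-q)\bigr)
=p^{T}Lq
=\sum_{i,j}p_{i}q_{j}\log a_{ij}. \label{key}
\end{equation}
Hence $a_{ij}\leq w_{i}/w_{j}$ for some pair $i,j$ with $p_{i}q_{j}>0$. For this
pair, $i\in S$ and $j\notin S$, so $v_{i}/w_{i}>v_{j}/w_{j}$. Therefore
\begin{equation}
a_{ij}\leq\frac{w_{i}}{w_{j}}<\frac{v_{i}}{v_{j}}, \label{worse}
\end{equation}
and $v$ does not satisfy (\ref{dom}).
\end{proof}

\bigskip

The proof also shows that $v$ is strictly worse than $w$ at an entry of one of
the columns being averaged. Indeed, by (\ref{worse}) and the inequalities
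obtained from it by taking reciprocals, $v$ is strictly worse in both positions
$i,j$ and $j,i$. At least one of $\alpha_{i}=tp_{i}$ and
$\alpha_{j}=(1-t)q_{j}$ is positive.

Note also that (\ref{key}) holds for every nonempty proper subset $S$ of
$\{1,\ldots,n\}$. Thus an edge of $G(A,w)$ leaves each such set, and we recover
the strong connectivity of $G(A,w)$ without Theorem \ref{graph}.

We illustrate (\ref{key}) with a set $S$ that separates the chosen columns and
with one that contains none of them.

\begin{example}
Take the matrix
\[
A=\left[
\begin{array}{cccc}
1 & 1 & 9 & 4\\
1 & 1 & 1 & 4\\
1/9 & 1 & 1 & 1\\
1/4 & 1/4 & 1 & 1
\end{array}
\right]
\]
from \cite[Example 13]{FJ}, and let $e_{1},\ldots,e_{4}$ be the standard basis
vectors. For $\alpha=\frac{1}{2}(e_{1}+e_{3})$ we get the geometric mean of
columns $1$ and $3$,
\[
w=\left[
\begin{array}{cccc}
3 & 1 & \frac{1}{3} & \frac{1}{2}
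\end{array}
\right]^{T}.
\]
If $S=\{1,2\}$, then $t=\frac{1}{2}$, $p=e_{1}$ and $q=e_{3}$. Identity
(\ref{key}) says that $w_{1}/w_{3}=9=a_{13}$, so (\ref{worse}) holds with
$(i,j)=(1,3)$. If $S=\{4\}$, then $t=0$, $p=e_{4}$ and $q=\alpha$. Now
(\ref{key}) says that
\[
\frac{w_{4}}{w_{1}}\cdot\frac{w_{4}}{w_{3}}
=\frac{1}{6}\cdot\frac{3}{2}=\frac{1}{4}\cdot1=a_{41}a_{43},
\]
and (\ref{worse}) holds with $(i,j)=(4,3)$.
\end{example}

\section{Conclusions\label{s4}}

The efficiency of a geometric mean $w$ of columns of a reciprocal matrix has a
simple explanation. However the alternatives are split into two groups, the
ratios $w_{i}/w_{j}$ between the groups have the same geometric mean as the
corresponding entries $a_{ij}$, for suitable weights. So these ratios cannot
all be too small. Yet every positive vector not proportional to $w$ increases
all of them, for some split, and therefore makes one error larger. This covers
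at once a single column, all columns \cite{BCC}, any set of columns \cite{FJ}
and any weights \cite{FJw}.

\begin{thebibliography}{9}

\bibitem{BCC}R. Blanquero, E. Carrizosa, E. Conde, \textit{Inferring efficient
weights from pairwise comparison matrices}, Mathematical Methods of Operations
Research 64 (2006), 271--284.

\bibitem{BF}S. Boz\'{o}ki, J. F\"{u}l\"{o}p, \textit{Efficient weight vectors
from pairwise comparison matrices}, European Journal of Operational Research
264 (2018), 419--427.

\bibitem{CW}G. Crawford, C. Williams, \textit{A note on the analysis of
subjective judgment matrices}, Journal of Mathematical Psychology 29 (1985),
387--405.

\bibitem{FJ}S. Furtado, C. R. Johnson, \textit{Efficient vectors in priority
setting methodology}, Annals of Operations Research 332 (2024), 743--764.
Statements are numbered here as in arXiv:2305.04886.

\bibitem{FJw}S. Furtado, C. R. Johnson, \textit{Efficiency of any weighted
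geometric mean of the columns of a reciprocal matrix}, Linear Algebra and its
Applications 680 (2024), 83--92.

\bibitem{FJs}S. Furtado, C. R. Johnson, \textit{Efficiency of the singular
vector of a reciprocal matrix and comparison to the Perron vector},
arXiv:2408.00454 (version dated September 4, 2024).

\bibitem{KSS}W. W. Koczkodaj, R. Smarzewski, J. Szybowski, \textit{On
orthogonal projections on the space of consistent pairwise comparisons
matrices}, Fundamenta Informaticae 172 (2020); arXiv:2002.06607.

\bibitem{saaty}T. L. Saaty, \textit{The Analytic Hierarchy Process},
McGraw-Hill, New York, 1980.

\end{thebibliography}

\end{document}
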